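\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\TN}{\mathbb{T}_N}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ind}{\mathbb{I}}
\begin{document}

\begin{center}
{\Large\textbf{Sharp rates and an exact criterion for the uniform\\ ergodicity of population-based Markov chain Monte Carlo}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper we study the convergence, from the worst initial state, of population-based Markov chain Monte Carlo (MCMC) with $N$ chains. Jasra, Stephens \& Holmes (2007) proved uniform ergodicity when one chain is uniformly ergodic and its target dominates the others up to a factor $\varrho$. Their argument gives a rate exponentially small in $N$. Under weaker hypotheses we obtain an explicit rate. For uniformly chosen exchanges it has order $1/(\varrho N^2)$, which is optimal. A mild growth condition gives the optimal mixing time $N^2\log N$, and we show that without some such condition no polynomial bound on the mixing time exists. We then remove the domination hypothesis. For lazy kernels on a temperature ladder, or on any exchange graph that is a tree, the population is uniformly ergodic if and only if simulated tempering is. For general targets this equivalence can fail on every graph with a cycle.

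\noindent\emph{Some key words}: Parallel tempering, Uniform ergodicity, Mixing time, Relative entropy, Simulated tempering
\end{abstract}

\section{Introduction}

Parallel tempering (Geyer, 1991; Hukushima \& Nemoto, 1996) and its population-based extensions (Liang \& Wong, 2001) are standard tools for simulating from multimodal distributions. They are especially useful for model determination, where a reversible jump sampler (Green, 1995) may seldom move between models.

We consider a target $\pi(x)\lambda(dx)$ on a general measurable space $(E,\mathcal{E})$, which may be trans-dimensional. In such problems a good initial state is rarely known, so one wants guarantees that hold uniformly in the initial state. We ask when a population sampler has such a guarantee, and how the guarantee depends on the size of the population.

\subsection{Convergence of Population-based MCMC}

A population sampler runs kernels $K_1,\dots,K_N$ with targets $\pi_1=\pi,\pi_2,\dots,\pi_N$ and proposes exchanges of their states. Theorem 1 of Jasra et al.~(2007) states that it is uniformly ergodic if every $K_i$ is irreducible and aperiodic, every pair of chains can be exchanged, $K_N$ is uniformly ergodic, and each $\pi_i/\pi_N$ is bounded. The minorization constant in their proof is exponentially small in $N$. They point out that the result is therefore hard to use for large populations, and they leave the effect of increasing $N$ open.

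Later results use other assumptions. Miasojedow et al.~(2013) prove geometric ergodicity for random walk Metropolis kernels. Surjanovic et al.~(2024) obtain uniform rates polynomial in $N$ for the target coordinate of even--odd exchange schemes. They assume \emph{efficient local exploration}, meaning that every kernel draws an independent, stationary value of the energy in one step. Yu et al.~(2026) prove uniform ergodicity of an exchange scheme on path space, with weights bounded above and below, by minorizing on the event that every exchange in a window is accepted. Forr\'e (2026) proves convergence without a rate.

A second line of work bounds spectral gaps (Madras \& Zheng, 2003; Woodard et al., 2009; Lee \& Shen, 2023; Rudzis, 2026). In particular, Zheng (2003) compares the gaps of parallel and simulated tempering. These results need reversible kernels, and on a general space a spectral gap does not control the worst initial state.

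\subsection{Contribution and Structure of Paper}

We strengthen the theorem of Jasra et al.~(2007) in two ways.

Firstly, for the same kernel and under weaker hypotheses, we replace the exponentially small rate by one of optimal polynomial order (Theorem \ref{rate} and Proposition \ref{sharp}). The rate requires nothing of $K_1,\dots,K_{N-1}$ except invariance.

Secondly, we give a necessary and sufficient condition for uniform ergodicity (Theorem \ref{crit}). It needs neither bounded density ratios nor ergodicity of any one kernel. On a temperature ladder it identifies exactly what can replace boundedness of the likelihood (Corollary \ref{cold}). To our knowledge, neither result has appeared before.

Section 2 defines the sampler and states the results. Section 3 gives two examples, and Section 4 discusses limitations. All proofs are in the Appendix.

\subsection{Notation}

The $\sigma$-algebra $\mathcal{E}$ is countably generated, $\lambda$ is $\sigma$-finite, and $\TN=\{1,\dots,N\}$ with $N\geq2$. A measure and its $\lambda$-density share a symbol. We write $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$, and $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$. Relative entropy is $\mathrm{KL}(\mu\|\nu)$.

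The kernel $PQ$ applies $P$ and then $Q$, and $I$ is the identity kernel. The Dobrushin coefficient is $\beta(P)=\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{TV}$. We call $P$ \emph{lazy} if $P\geq aI$ for some $a>0$. A kernel $P$ with invariant law $\mu$ is \emph{uniformly ergodic} if $\sup_x\|P^n(x,\cdot)-\mu\|_{TV}\to0$. Equivalently, there are $n$, $\epsilon>0$ and a probability measure $\nu$ with $P^n(x,\cdot)\geq\epsilon\nu$ for all $x$ (Meyn \& Tweedie, 1993, Theorem 16.0.2).

\section{Theory for Population Samplers}

\subsection{The Population MCMC Method}

Let $\pi_1,\dots,\pi_N:E\to(0,\infty)$ be probability densities, let $K_i$ be a Markov kernel leaving $\pi_i$ invariant, and put $\pi^*=\pi_1\otimes\cdots\otimes\pi_N$. We call the indices \emph{levels}. The exchange kernel $K_E^{(il)}$ swaps $x_i$ and $x_l$ with probability
\[
\min\bigg\{1,\frac{\pi_i(x_l)\pi_l(x_i)}{\pi_i(x_i)\pi_l(x_l)}\bigg\}
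\]
and otherwise does nothing. The population kernel is
\[
\Kt=\tau\,K_1\otimes\cdots\otimes K_N+(1-\tau)\sum_{i<l}\varepsilon_{il}K_E^{(il)},
\]
where $\tau\in(0,1)$, $\varepsilon_{il}\geq0$ and $\sum_{i<l}\varepsilon_{il}=1$. A step using the first term is a \emph{mutation}. The \emph{exchange graph} $G$ has an edge $\{i,l\}$ when $\varepsilon_{il}>0$, and is assumed connected. Put
\[
d(n)=\sup_{x\in E^N}\|\Kt^n(x,\cdot)-\pi^*\|_{TV},\qquad \tmix=\min\{n:d(n)\leq1/4\}.
\]
The targets form a \emph{ladder} if $\pi_i=L^{\zeta_i}/Z_i$ for a function $L:E\to(0,\infty)$ and $1=\zeta_1>\cdots>\zeta_N\geq0$. Typically $\lambda$ is a prior and $L$ a likelihood.

\subsection{Main Result}

Our first assumption is implied by those of Jasra et al.~(2007), after relabelling the levels.

\medskip
\noindent\textbf{(A)} $K_N$ is uniformly ergodic. For each $i<N$, $\varepsilon_{iN}>0$ and $\pi_i\leq\varrho_i\pi_N$ on $E$, where $\varrho_i<\infty$.
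\medskip

Let $\varrho=\max_i\varrho_i$ and choose $n_0\geq1$ with $\sup_y\|K_N^{n_0}(y,\cdot)-\pi_N\|_{TV}\leq1/(8\varrho)$. Define
\[
\ell=\Big\lceil\frac{n_0}{\tau}\Big\rceil,\qquad
\omega=(1-\tau)\sum_{i<N}\varepsilon_{iN},\qquad
\gamma=\frac{(1-\tau)(1-\omega)^{3\ell}}{48}\min_{i<N}\frac{\varepsilon_{iN}}{\varrho_i}.
\]
The following growth condition is used only to bound a prefactor. It does not require any inward drift.

\medskip
\noindent\textbf{(V)} There are a measurable $V:E\to[0,\infty)$ and $D\geq1$ such that $\pi_N(V)\leq D$ and, for all $i,l$, $|\log(\pi_i/\pi_l)|\leq V$ and $K_iV\leq V+D$.

\begin{thm}\label{rate}
Assume (A).
\begin{enumerate}
\item[(a)] There is $C<\infty$ such that $d(n)\leq Ce^{-\gamma n}$ for all $n\geq0$.
\item[(b)] If (V) holds, one may take $C=\gamma^{-6}\sqrt{D}$.
\item[(c)] If the targets form a ladder with $\lambda(E)=1$, $L\leq1$ and $\zeta_N>0$, then, without (V), one may take
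\[
\log C=\gamma^{-1}\log(8N)\log(1/\zeta_N)+3\log(1/\gamma)+\tfrac12\log\log(4/Z_1).
\]
\end{enumerate}
\end{thm}
\begin{proof}See the Appendix.\end{proof}

\noindent\emph{Remark} 1. Take $\tau=1/2$ and uniform weights $\varepsilon_{il}=2/\{N(N-1)\}$. Then $\omega=1/N$ and $\ell=2n_0$, so
\[
\gamma\geq\frac{1}{96\varrho N^2}\qquad\text{whenever }N\geq12n_0.
\]
Part (b) gives $\tmix=O\{\varrho N^2\log(\varrho ND)\}$ with an absolute constant. For a fixed model and fixed $\zeta_N$, part (c) gives $\tmix=O(N^4\log N)$, whatever the intermediate temperatures and kernels. By comparison, the minorization of Jasra et al.~(2007) contains the factor $\{\tau^2(1-\tau)\}^{N-1}=8^{-(N-1)}$.

\medskip
\noindent\emph{Remark} 2. On a ladder with $\lambda(E)=1$ and $L\leq1$, the function $V=-\log(Z_1L)$ bounds all the log ratios. A Metropolis kernel with a $\lambda$-reversible proposal accepts an increase $u$ in $V$ with probability $e^{-\zeta_iu}$, so $K_iV\leq V+1/(e\zeta_i)$. Thus (V) covers standard samplers with unbounded energy.

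\subsection{Sharpness}

The next result shows that the orders obtained from (a) and (b) are optimal, and that (A) alone cannot give a polynomial mixing time. Its examples satisfy all the hypotheses of Jasra et al.~(2007).

\begin{prop}\label{sharp}
There are finite-state examples satisfying (A), with $\tau=1/2$, $K_N(y,\cdot)=\pi_N$, $G$ complete and all $K_i$ irreducible and aperiodic, of the following two kinds.
\begin{enumerate}
\item[(a)] For each $N\geq4$ and $\varrho\geq1$, there is an example with uniform weights which satisfies (V) with $D=1+\log\varrho$ and for which, with $q=1/\{\varrho N(N-1)\}$,
\[
d(n)\geq\tfrac12(1-2q)^n\quad\text{for all }n,\qquad \tmix\geq\frac{1}{2q}\log\frac{N-1}{2}.
\]
\item[(b)] For each fixed $N\geq3$, there is a sequence of examples with $\varrho=N-1$ and $n_0=1$ along which $\gamma\to0$ and $\tmix\geq\gamma^{-(N-1)+o(1)}$.
\end{enumerate}
\end{prop}
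\begin{proof}See the Appendix.\end{proof}

\noindent\emph{Remark}. By (b), no polynomial in $N$ and $1/\gamma$ bounds $\tmix$ under (A) alone. In that example a chain in a very improbable state uses exchanges to drive freshly drawn states to be equally improbable. A bad start is then remembered long after all the initial states have been discarded.

\subsection{An Exact Criterion}

We now drop (A). For a graph $\Gamma$ on $\TN$, define a simulated tempering kernel $S_\Gamma$ on $E\times\TN$ (cf.\ Geyer \& Thompson, 1995) as follows. From $(y,i)$, with probability $1/2$ update $y$ by $K_i$. Otherwise draw $l$ uniformly from $\TN$ and, if $\{i,l\}$ is an edge of $\Gamma$, move to $(y,l)$ with probability $\min\{1,\pi_l(y)/\pi_i(y)\}$. This kernel is lazy and has invariant law $\widehat\pi(dy,i)=\pi_i(dy)/N$. It is used only for analysis, so the normalizing constants need not be known.

\begin{thm}\label{crit}
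\begin{enumerate}
\item[(a)] If $\Kt$ is uniformly ergodic, then so is $S_G$.
\item[(b)] If the $K_i$ are lazy and $S_\Gamma$ is uniformly ergodic for some spanning tree $\Gamma$ of $G$, then $\Kt$ is uniformly ergodic.
\item[(c)] Let the $K_i$ be lazy. Suppose either that $G$ is a tree, or that the targets form a ladder and $G$ contains every edge $\{i,i+1\}$. Then $\Kt$ is uniformly ergodic if and only if $S_G$ is.
\end{enumerate}
\end{thm}

\begin{cor}\label{cold}
Let the targets form a ladder, let $G$ contain every edge $\{i,i+1\}$, let the $K_i$ be lazy, and let $K_N$ be uniformly ergodic. Then $\Kt$ is uniformly ergodic if and only if
\begin{equation}\label{escape}
\inf_{y\in E}K_1^n(y,\{L\leq M\})>0\quad\text{for some }n\geq1\text{ and }M<\infty.
\end{equation}
\end{cor}

\begin{prop}\label{cycle}
If $G$ contains a cycle, there are targets and lazy kernels on a countable space for which $S_G$ is uniformly ergodic and $\Kt$ is not.
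\end{prop}
\begin{proof}See the Appendix for all three proofs.\end{proof}

\noindent\emph{Remark}. On a ladder, the domination in (A) says that $L$ is bounded, which makes (\ref{escape}) trivial. Corollary \ref{cold} shows that what matters is whether the coldest kernel can leave the peaks of $L$ in bounded time. The kernels $K_2,\dots,K_{N-1}$ play no role.

\section{Examples: Bayesian Model Selection}

\subsection{Variable Selection}

Consider the variable selection model of Jasra et al.~(2007). Here $E=\{0,1\}^{k_{\max}}$, and the prior $\lambda$ is uniform on the model size and uniform given the size. Let $L$ be the marginal likelihood, scaled to have maximum 1, and suppose the maximum is attained by a model of size $k^*$. Take $\zeta_N=0$ and let $K_N$ draw from the prior. Then $n_0=1$ and we may take
\[
\varrho=\frac1{Z_1}\leq(k_{\max}+1)\binom{k_{\max}}{k^*},\qquad V\equiv D=1+\log\frac{1}{\min L}.
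\]
Jasra et al.~(2007) computed a bound for $N=2$. Remark 1 to Theorem \ref{rate} gives $\tmix=O\{\varrho N^2\log(\varrho ND)\}$ for all $N\geq12$, all intermediate temperatures and all choices of the other kernels.

\subsection{An Unbounded Likelihood}

Let $E$ be a finite union of model spaces, each of positive prior mass, and let $L$ be integrable but unbounded, so that (A) fails. Assume the hypotheses of Corollary \ref{cold}.

Suppose first that, with probability $1/2$, $K_1$ draws from the posterior within the current model, and that otherwise it holds. Then (\ref{escape}) holds with $n=1$. The population is uniformly ergodic, although $K_1$ never changes model.

Suppose instead that $K_1$ is a lazy version of a Metropolis--Hastings kernel whose proposal density with respect to $\lambda$ is at most $B$. It leaves $y$ with probability at most $BZ_1/L(y)$, so (\ref{escape}) fails. No choice of the other temperatures and kernels restores uniform ergodicity.

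\section{Discussion}

Under the hypotheses of Jasra et al.~(2007), enlarging a population with uniformly chosen exchanges costs only a polynomial factor in the convergence rate. Those hypotheses are also far from necessary: on a ladder with lazy kernels, uniform ergodicity is decided by a single tempered particle.

There are three limitations. Firstly, Theorem \ref{rate} is a worst case over $K_1,\dots,K_{N-1}$. Its factor $\varrho$ can be large, and it does not measure the gain from good intermediate kernels, which is the subject of Woodard et al.~(2009) and Surjanovic et al.~(2024). Secondly, that theorem needs direct exchanges with level $N$, while Theorem \ref{crit} allows other graphs but gives no useful rate. Thirdly, for general targets on a graph with cycles, parts (a) and (b) of Theorem \ref{crit} leave a gap. Proposition \ref{cycle} shows that uniform ergodicity of $S_G$ is not the right condition there.

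\section*{Appendix: Proofs}

We view the population as $N$ \emph{particles}, each with a value in $E$ and a level. A mutation changes values and keeps levels. An accepted exchange swaps the levels of two particles and keeps their values. This is the index process viewpoint of Syed et al.~(2022). A \emph{hot exchange} is a proposed exchange involving level $N$.

\subsection*{Proof of Theorem \ref{rate}}

We first show that relative entropy contracts. A point mass may have infinite entropy, so we then show that most of the law soon has a bounded density. The two-chain move used below is that of Jasra et al.~(2007), and its minorization is that of the independence sampler (Mengersen \& Tweedie, 1996). Tensorization of entropy is a standard tool for Glauber dynamics (e.g.\ Caputo et al., 2015). Splitting a kernel into a regular part and a small remainder is the classical idea behind quasi-compactness (Yosida \& Kakutani, 1941).

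Write $H(\mu)=\mathrm{KL}(\mu\|\pi^*)$. For $J\subseteq\TN$, let $H_J(\mu)$ be the mean, under $\mu$, of the relative entropy of the conditional law of $(x_i)_{i\in J}$ given the other coordinates, with respect to $\bigotimes_{i\in J}\pi_i$. By the chain rule, $H(\mu)$ is $H_J(\mu)$ plus the relative entropy of the marginal of the other coordinates. Hence $H_J$ increases with $J$. We use convexity of KL, Pinsker's inequality $\|\mu-\nu\|_{TV}^2\leq\mathrm{KL}(\mu\|\nu)/2$, and the following two facts.
\begin{enumerate}
\item[(F1)] $\mathrm{KL}(\mu P\|\nu P)\leq\beta(P)\,\mathrm{KL}(\mu\|\nu)$ for every Markov kernel $P$ (Del Moral et al., 2003).
\item[(F2)] $H(\mu)\leq\sum_kH_{J_k}(\mu)$ for every partition $(J_k)$ of $\TN$ (sub-additivity of entropy; Boucheron et al., 2013, Chapter 4). By monotonicity, the same holds for every cover.
\end{enumerate}

\medskip\noindent\emph{Step 1: good blocks.}
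The choices of move (mutation, or which pair to propose) are i.i.d. Divide time into \emph{segments} of $\ell$ steps, and group these into \emph{blocks} of three segments. A segment is \emph{quiet} if it contains no hot exchange and at least $n_0$ mutations. A block is \emph{good} if its outer segments are quiet and its middle segment contains exactly one hot exchange. The other level in that exchange is the \emph{partner}.

Put $\Sigma=\sum_{i<N}\varepsilon_{iN}$ and $b=\min_{i<N}\varepsilon_{iN}/\varrho_i$. Given that a block is good, and given its moves apart from the identity of the partner, the partner is $i$ with probability $\varepsilon_{iN}/\Sigma$.

Given that a segment has no hot exchange, its number of mutations is binomial with mean at least $n_0$. It is therefore at least $n_0$ with probability at least $1/2$, because a binomial median is at least the integer part of the mean (Kaas \& Buhrman, 1980). So a block is good with probability $p\geq\ell\omega(1-\omega)^{3\ell}/4$. Put $g=pb/(2\Sigma)$. Then $6\ell\gamma\leq g\leq1/2$, and
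\begin{equation}\label{blocks}
(1-g)^{\lfloor n/(3\ell)\rfloor}\leq2e^{-2\gamma n}.
\end{equation}

\medskip\noindent\emph{Step 2: entropy contraction.}
We claim that, whenever $H(\mu)<\infty$,
\begin{equation}\label{ent}
H(\mu\Kt^n)\leq2e^{-2\gamma n}H(\mu).
\end{equation}
Given its moves, a good block with partner $i$ has kernel $(P\otimes I)B_i(P'\otimes I)$. Here $P$ and $P'$ are invariant kernels on the first $N-1$ coordinates, and
\[
B_i=(I\otimes K_N^{a})\,K_E^{(iN)}\,(I\otimes K_N^{a'}),\qquad a,a'\geq n_0,
\]
acts only on coordinates $i$ and $N$. None of $P,P',a,a'$ depends on $i$.

Regard $B_i$ as a kernel on $E^2$. Let $B_i^0$ be the kernel obtained by replacing both powers of $K_N$ by exact draws from $\pi_N$. Whatever the value at level $i$, an exchange with value $y$ at level $N$ is accepted with probability at least
\begin{equation}\label{acc}
f_i(y)=\frac{\pi_i(y)}{\varrho_i\pi_N(y)}\in[0,1].
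\end{equation}
Hence $B_i^0(z,\cdot)\geq\varrho_i^{-1}\pi_i\otimes\pi_N$ for all $z\in E^2$. Also $\|B_i(z,\cdot)-B_i^0(z,\cdot)\|_{TV}\leq2/(8\varrho)$. It follows that
\[
\beta(B_i)\leq1-\frac1{\varrho_i}+\frac4{8\varrho}\leq1-\frac1{2\varrho_i}.
\]
Let $\mu'=\mu(P\otimes I)$. Applying (F1) to the conditional laws of $(x_i,x_N)$ gives
\[
H(\mu'B_i)\leq H(\mu')-H_{\{i,N\}}(\mu')/(2\varrho_i).
\]
The sets $\{i,N\}$ cover $\TN$. By (F2), the average of the right side over the partner is at most $\{1-b/(2\Sigma)\}H(\mu')$. The kernels $P\otimes I$ and $P'\otimes I$, and those of blocks that are not good, preserve $\pi^*$ and so do not increase $H$. Convexity now gives $H(\mu\Kt^{3\ell})\leq(1-g)H(\mu)$, and (\ref{ent}) follows from (\ref{blocks}).

\medskip\noindent\emph{Step 3: marking.}
For $a\geq n_0$ let $W_a(y,\cdot)=K_N^a(y,\cdot)\wedge\pi_N$, which has mass at least $7/8$. Suppose a quiet segment has $a$ mutations, which take the value at level $N$ from $y$ to $y'$. At its end, \emph{mark} the particle at level $N$ with probability $\{dW_a(y,\cdot)/dK_N^a(y,\cdot)\}(y')$. Jointly measurable versions exist because $\mathcal{E}$ is countably generated. Marks do not affect the chain. Given the past and the moves of the segment, the law of $y'$ on the event of a mark is $W_a(y,\cdot)\leq\pi_N$.

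Fix a particle, and condition on the past and on the next block being good. If the particle starts the block at level $N$, it is marked in the first segment with probability at least $7/8\geq b/(2\Sigma)$.

Otherwise, condition also on the moves apart from the partner, and on the evolution of levels $1,\dots,N-1$ up to the hot exchange. The particle is then at a known level $i$, which is the partner with probability $\varepsilon_{iN}/\Sigma$. The value at level $N$ has conditional law within $1/(8\varrho)$ of $\pi_N$. By (\ref{acc}), the exchange is accepted with probability at least $\pi_N(f_i)-1/(8\varrho)\geq7/(8\varrho_i)$. The particle is then marked in the third segment with probability at least $7/8$. The product of these three bounds exceeds $b/(2\Sigma)$.

Thus each block marks the particle with conditional probability at least $g$. From any initial state,
\begin{equation}\label{mark}
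\mathbb{P}(\text{some particle has no mark by time }n)\leq2Ne^{-2\gamma n}.
\end{equation}

\medskip\noindent\emph{Step 4: a bounded density.}
Let $m=\lceil\gamma^{-1}\log(8N)\rceil$. Since $b\leq1/(N-1)$, we have
\begin{equation}\label{sizes}
N\leq1/(24\gamma),\qquad m\leq2N/\gamma,\qquad 8N\leq e^{\gamma m}\leq9N.
\end{equation}
We claim that, for some $0\leq\Lambda<\infty$ and all $x$ and $A$,
\begin{equation}\label{dens}
\Kt^m(x,A)\leq e^\Lambda\pi^*(A)+\tfrac12e^{-\gamma m}.
\end{equation}
At $n=m$ the bound (\ref{mark}) is at most $e^{-\gamma m}/4$. We may therefore work on the event that all particles are marked, and discard further mass $1/(36N)\leq e^{-\gamma m}/4$.

Condition on the $m$ moves. A \emph{record} lists which exchanges were accepted and which segments produced marks. There are at most $4^m$ records, and a record determines the level of every particle at every time.

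Fix a record in which all particles are marked. The law of the final state on this record is an integral of a product of single-particle kernels, multiplied by acceptance and rejection probabilities. Bound these probabilities by 1; the integral then factorizes over particles. At each particle's first mark use $W_a(y,\cdot)\leq\pi_N$, and bound its other marking factors by 1. The law on this record is then at most $\bigotimes_i\mu_i$, where
\begin{equation}\label{word}
\mu_i=\pi_NK_{j_1}\cdots K_{j_r},\qquad r\leq m-1.
\end{equation}
Here $j_1,\dots,j_r$ are the levels at which the particle ending at level $i$ mutates after its first mark.

Let $\psi:[0,1]\to[0,1]$ be nondecreasing, with $\psi(u)\geq u$, $\psi(0+)=0$ and
\begin{equation}\label{psi}
\pi_i(f)\leq\psi(\pi_l(f))\quad\text{for all }i,l\text{ and measurable }f:E\to[0,1].
\end{equation}
Such a function exists because the densities are positive and finite: take the minimum of 1 and $\inf_{R\geq1}\{Ru+\max_{i,l}\pi_i(\pi_i>R\pi_l)\}$.

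Alternating (\ref{psi}) with invariance in (\ref{word}) gives $\mu_i(f)\leq\psi_m(\pi_i(f))$, where $\psi_m$ is the $m$-fold iterate of $\psi$. So $\mu_i\ll\pi_i$. For $M\geq1$, the set where $d\mu_i/d\pi_i>M$ has $\pi_i$-measure at most $1/M$, and hence $\mu_i$-measure at most $\psi_m(1/M)$. Therefore
\[
\Big(\bigotimes_i\mu_i\Big)(A)\leq M^N\pi^*(A)+N\psi_m(1/M).
\]
Sum over records and average over moves. This proves (\ref{dens}) with
\begin{equation}\label{Lam}
\Lambda=m\log4+N\log M,\quad\text{provided that}\quad4^mN\psi_m(1/M)\leq\frac1{36N}.
\end{equation}
The proviso holds for large $M$.

\medskip\noindent\emph{Step 5: part (a).}
By (\ref{dens}), $\Kt^m(x,\cdot)$ is the sum of $W=\Kt^m(x,\cdot)\wedge e^\Lambda\pi^*$ and a remainder of mass at most $e^{-\gamma m}/2$. The normalization of $W$ has density at most $2e^\Lambda$, and so has relative entropy at most $\Lambda+1$. By (\ref{ent}) and Pinsker's inequality,
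\[
d(m+t)\leq\sqrt{\Lambda+1}\,e^{-\gamma t}+\tfrac12e^{-\gamma m}d(t).
\]
The bound $d(n)\leq2e^{\gamma m}\sqrt{\Lambda+1}\,e^{-\gamma n}$ is trivial for $n<m$, and follows for all $n$ by induction. By (\ref{sizes}), $2e^{\gamma m}\leq1/\gamma$. So (a) holds with
\begin{equation}\label{C}
C=\gamma^{-1}\sqrt{\Lambda+1}.
\end{equation}

\medskip\noindent\emph{Step 6: part (b).}
Fix a particle. Let $Y_t$ be $V$ of its value at time $t$ if it has been marked by then, and 0 otherwise. If it is already marked, one step adds at most $D$ to the conditional mean of $Y_t$. A first mark at time $t$ contributes at most $\pi_N(V)\leq D$ to the mean. Thus $\mathbb{E}Y_t\leq2Dt$.

Let $M=72N^2Dm^2$ and $F=\{V\leq M\}$. By Markov's inequality, outside an event of probability at most $2NDm^2/M=1/(36N)$, every particle stays in $F$ from its first mark until time $m$. Repeat the factorization of Step 4 with this restriction. The measure (\ref{word}) is now restricted to $F$ initially and after each kernel. Since $\pi_j\leq e^M\pi_{j'}$ on $F$ for all $j,j'$, it is at most $e^{Mm}\pi_i$.

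Hence (\ref{dens}) holds with $\Lambda=m\log4+NmM$. By (\ref{sizes}), $\Lambda+1\leq75N^3m^3D\leq\gamma^{-9}D$. Now (\ref{C}) gives (b).

\medskip\noindent\emph{Step 7: part (c).}
Write $\zeta=\zeta_N$, and note that $Z_1\leq Z_i\leq1$. For $0\leq f\leq1$, Jensen's inequality gives
\[
Z_1\pi_i(f)\leq\lambda\{(Lf)^\zeta\}\leq\lambda(Lf)^\zeta\leq\pi_l(f)^\zeta.
\]
So we may take $\psi(u)=\min\{1,u^\zeta/Z_1\}$, and then $\psi_m(u)\leq Z_1^{-m}u^{\zeta^m}$. Since $\log(36N^2)\leq2\gamma m\leq m$, the proviso in (\ref{Lam}) holds with $\log M=2m\zeta^{-m}\log(4/Z_1)$. Then
\[
\Lambda+1\leq3Nm\,\zeta^{-m}\log(4/Z_1)\leq\gamma^{-3}\zeta^{-m}\log(4/Z_1).
\]
Part (c) follows from (\ref{C}) and $m/2\leq\gamma^{-1}\log(8N)$.\qed

\subsection*{Proof of Proposition \ref{sharp}}

\emph{Part (a).} Let $E=\{0,1\}$, $\pi_N(0)=1/(8N\varrho)$, and $\pi_i(0)=1/(8N)$ for $i<N$. At first take $K_i=I$ for $i<N$. Then (A) holds with $\varrho_i=\varrho$, and (V) holds with $V\equiv1+\log\varrho$.

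Let $U$ be the number of zeros at levels below $N$. It changes only at hot exchanges, and by at most one. A zero at such a level is swapped with a one at level $N$ with acceptance probability at most $1/\varrho$. So $U$ decreases in a step with probability at most $qU$.

The kernel $\Kt$ is reversible. The Dirichlet form of $U$ equals the stationary probability of a decrease, which is at most $q\pi^*(U)$. The variance of $U$ is $\{1-1/(8N)\}\pi^*(U)$. Hence the second eigenvalue $\kappa$ exceeds $1-2q$. Evaluating its eigenfunction at a point of maximal modulus gives $d(n)\geq\kappa^n/2$.

Now start from $U_0=N-1$. Consider $N-1$ coupons, with at most one drawn per step and each drawn with probability $q$. The number $U_n'$ not yet drawn decreases with probability exactly $qU_n'$, so we can couple the processes with $U_n\geq U_n'$. The indicators summing to $U_n'$ are negatively correlated, so Chebyshev's inequality gives $\mathbb{P}(U_n'=0)\leq1/\mathbb{E}U_n'$. If $n\leq(2q)^{-1}\log\{(N-1)/2\}$, then $\mathbb{E}U_n'=(N-1)(1-q)^n\geq2$. Since $\pi^*(U\geq1)\leq1/8$, we get $d(n)\geq3/8$ for these $n$.

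Finally, replace $K_i$ by $(1-\eta)I+\eta\pi_i$ for $i<N$. This preserves reversibility and makes $K_i$ irreducible and aperiodic. For small $\eta>0$, continuity preserves both $\kappa>1-2q$ and $d(n)>1/4$ for the finitely many $n$ above.

\medskip\noindent\emph{Part (b).} Put $r=N-1$ and $T=2^k$, where $k\to\infty$. Let
\[
\mathcal{J}=\{0,1,2,4,\dots,T\},\qquad E=\{0,\dots,T\}\times\mathcal{J}^r,\qquad\xi=T^{-2},\qquad\theta=\xi/|E|.
\]
A value $(s,J)$ has \emph{base} $s$, and \emph{height} $h_i=s+J_i$ at level $i\leq r$. Set $\pi_i\propto\theta^{2^{h_i}}$ and $\pi_N=r^{-1}\sum_{i\leq r}\pi_i$, so that we may take $\varrho_i=r$. Note that $\pi_i(h_i\geq1)\leq|E|\theta=\xi$.

From a value of height $h$, let the kernel $Q_i$ set the base to $\min\{(h-2)^+,T\}$, set $J_i=\ind\{h\geq2\}$, and draw the other entries of $J$ independently and uniformly. Let $K_i$ be the Metropolis--Hastings kernel for $\pi_i$ with proposal $(1-\xi)Q_i+\xi\,\mathrm{Unif}(E)$. It is irreducible and aperiodic.

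Every move of $Q_i$ is accepted. Indeed, if $h\geq1$ the height falls, so the target ratio is at least $1/\theta$, while the proposal ratio is at least $\theta$. If $h=0$ both ratios equal 1. Thus $K_i\geq(1-\xi)Q_i$. Up to time $n=T/4$ we may replace each $K_i$ by $Q_i$, at a cost of $rn\xi\to0$ in probability.

Let $w=3(k+1)k^4$ and $\omega=T^{-1/r}/w$. Take $\varepsilon_{iN}=2\omega/r$, and share the remaining weight equally among the other pairs. Then $\gamma=T^{-1/r+o(1)}$.

Start every particle with base $T$. A particle below level $N$ with base $s$ at time $t$ has \emph{deficit} $(T-s-2t)^+$, and is \emph{active} if its deficit is zero. The kernel $Q_i$ lowers a base by at most 2, so a deficit never increases while its particle stays below level $N$. A hot exchange reduces the number of active particles by at most one.

Suppose that at time $t\leq n$ there is an active particle at level $i$, and consider a second particle at level $l<N$. Suppose the next three moves are a mutation, a proposed exchange of $i$ and $l$, and a mutation. After the first mutation, let the two values be $(s,J)$ and $(s',J')$, and let $\Delta$ be the deficit of the second particle. The active particle had base at least $T/2\geq2$, so $J_i=1$.

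If $\Delta\geq1$, then $\Delta\leq s-s'\leq T$. With probability $(k+2)^{-2}$, we have $J_l=0$ and $J_i'$ is the largest power of two not exceeding $\Delta$. In that case one of the two heights before the exchange is $s+1$, and both heights after it are at most $s$. Since $2^s+2^s=2^{s+1}$, the exchange is accepted. The last mutation gives the second particle a base of at least $s'+J_i'-2$, and hence a deficit of at most $\Delta-J_i'\leq\Delta/2$.

Therefore, conditionally on there being no hot exchange, each triple of steps at least halves a given deficit with probability at least $ck^{-2}$, where $c>0$ depends only on $N$. After $k+1$ halvings the deficit is zero. Consider $w$ steps, before time $n$, which contain no hot exchange and begin with an active particle. Split them into $k+1$ groups of $k^4$ triples. They end with $r$ active particles except with probability at most $r(k+1)e^{-ck^2}$. A union bound over the starting time shows that, with probability tending to one, no such window fails.

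Group the hot exchanges up to time $n$ into maximal clusters in which consecutive members are at most $w$ steps apart. Some cluster has $r$ or more members with probability at most $nw^{r-1}\omega^r=1/(4w)\to0$. Otherwise, by induction, each cluster starts with $r$ active particles and leaves at least one, and all $r$ are active again before the next cluster.

So, with probability tending to one, some level below $N$ has base at least $T/2$ at time $n$. This event has $\pi^*$-probability at most $r\xi$. Hence, for large $k$, $\tmix>T/4=\gamma^{-r+o(1)}$.\qed

\subsection*{Proof of Theorem \ref{crit}}

We use the following form of Doeblin's theorem.

\begin{lem}\label{doeblin}
A lazy kernel $P$ with invariant law $\mu$ is uniformly ergodic if both of the following hold.
\begin{enumerate}
\item[(i)] Every invariant set, meaning every $A$ with $P\ind_A=\ind_A$ $\mu$-a.e., has $\mu(A)\in\{0,1\}$.
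\item[(ii)] There are $n$ and $\delta>0$ such that $\mu(A)\geq1-\delta$ implies $\inf_xP^n(x,A)\geq\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mu(A)>0$ and $B=\{x:P^k(x,A)=0\text{ for all }k\geq0\}$. The set $B$ is absorbing, so $P\ind_B\geq\ind_B$, with equality a.e.\ by invariance of $\mu$. It is disjoint from $A$, so $\mu(B)=0$ by (i). By (ii), $B^c$ can be reached from every point, so $B$ is empty. Thus $P$ is $\mu$-irreducible, and it is aperiodic because it is lazy. Condition (ii) is Doeblin's condition, which implies uniform ergodicity for an irreducible aperiodic chain (Meyn \& Tweedie, 1993, Theorem 16.2.3).
\end{proof}

Every uniformly ergodic kernel, lazy or not, satisfies (i). Each $\pi_i$ has the same null sets as $\lambda$, so each $K_i$ respects $\lambda$-a.e.\ equality of bounded functions. For $0<c\leq1$ put
\[
E_c=\{y:\pi_l(y)\geq c\,\pi_i(y)\text{ for all }i,l\}.
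\]
These sets increase to $E$ as $c\downarrow0$.

\medskip\noindent\emph{Part (a).}
We apply Lemma \ref{doeblin} to $S_G$. Moves along edges have positive probability and $G$ is connected. So an invariant set for $S_G$ is, up to a null set, of the form $A\times\TN$ with $A$ invariant for every $K_i$. Then $A^N$ is invariant for $\Kt$, so $A$ is null or conull. This proves (i).

Choose $n$ with $d(n)\leq1/4$. Start the population with a tagged particle at $(y,i)$ and all other particles at a fixed value $y_0$. At time $t$, the value of an untagged particle has law at most
\[
\sum_{j_1,\dots,j_t\in\{0,\dots,N\}}K_{j_1}\cdots K_{j_t}(y_0,\cdot),\qquad K_0=I.
\]
This finite measure does not depend on $(y,i)$. Hence there is $c>0$, independent of $(y,i)$, such that with probability at least $3/4$ all untagged particles stay in $E_c$ up to time $n$. Call this event $\Omega$.

While they are in $E_c$, an exchange taking the tagged particle from $(z,j)$ to $(z,l)$ is accepted with probability at most $c^{-1}\min\{1,\pi_l(z)/\pi_j(z)\}$. So the conditional one-step law of the tagged particle is at most $(2N/c)S_G$. Its law at time $n$, on $\Omega$, is therefore at most $(2N/c)^nS_G^n((y,i),\cdot)$.

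If $\widehat\pi(A)\geq1-1/(4N)$, the event that $(x_l,l)\in A$ for all $l$ has $\pi^*$-probability at least $3/4$. At time $n$ it has probability at least $1/2$, so it occurs together with $\Omega$ with probability at least $1/4$. Thus $S_G^n((y,i),A)\geq\{c/(2N)\}^n/4$, which proves (ii).

\medskip\noindent\emph{Part (b).}
Let $K_i\geq aI$ for all $i$, and let $K^{(i)}$ update coordinate $i$ alone, by $K_i$. Then $\Kt\geq\tau a^NI$ and $\Kt\geq\tau a^NK^{(i)}$. We apply Lemma \ref{doeblin} to $\Kt$.

Let $f$ be the indicator of an invariant set for $\Kt$. From almost every state, one step almost surely preserves $f$. Hence $K^{(i)}f=f$ a.e., and $f$ is a.e.\ unchanged by transpositions along edges of $G$. These generate all permutations, so $f$ is a.e.\ symmetric. It follows that, for almost every $(x_2,\dots,x_N)$, the section $A=\{x_1:f(x_1,\dots,x_N)=1\}$ is invariant for \emph{every} $K_i$. Then $A\times\TN$ is invariant for $S_\Gamma$, so $A$ is null or conull. Thus $f$ does not depend on $x_1$, up to null sets. By symmetry it depends on no coordinate, which proves (i).

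For (ii), we choose a route for each particle and then interleave the routes. Let $\bar\pi=N^{-1}\sum_i\pi_i$. Choose $n$ such that $S_\Gamma^n$ is within $1/4$ of $\widehat\pi$ from every state. Then choose $c\leq1/(4n)$ with $\bar\pi(E_c)\geq3/4$.

A \emph{route} is a list of $n$ instructions. Each is `wait', `mutate', or `move to $l$', where $l$ is a $\Gamma$-neighbour of the current level. From a given level there are at most $(N+2)^n$ routes. For a start $(y,i)$ and a route $u$, let $\mu_u$ be the sub-probability law of the final value of a particle following $u$. The particle is killed if it is told to move from $j$ to $l$ at a value where $\pi_l<c\pi_j$.

In $n$ steps, $S_\Gamma$ accepts such a move with probability at most $nc\leq1/4$. So the law $\mu$ of its value at time $n$ is at most $\sum_u\mu_u$ plus a measure of mass at most $1/4$. Also $(\mu\wedge\bar\pi)(E_c)\geq1/2$. Hence $\sum_u(\mu_u\wedge\bar\pi)(E_c)\geq1/4$. For some route $u$, the restriction $\nu_u$ of $\mu_u\wedge\bar\pi$ to $E_c$ therefore satisfies
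\begin{equation}\label{route}
\nu_u(E)\geq\delta_0:=\tfrac14(N+2)^{-n},\qquad\nu_u\leq c^{-1}\pi_l\quad\text{for all }l.
\end{equation}

Given $x\in E^N$, assign such a route to each particle and delete the waits. Call a particle \emph{finished} once its instructions are exhausted. While some particle is unfinished, choose the next population move as follows.
\begin{enumerate}
\item If some unfinished particle is due to mutate, mutate it alone.
\item Otherwise every unfinished particle is due to move to a neighbouring level. If one such level holds a finished particle, exchange those two particles.
\item Otherwise every unfinished particle points to the level of another. Following the pointers leads to a directed cycle. As $\Gamma$ is a tree, this cycle has length two. Exchange its two particles.
\end{enumerate}
Each move carries out at least one instruction, and no unfinished particle is taken off its route. This gives a deterministic sequence of at most $Nn$ moves, which we pad to length $Nn$ with holding steps.

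Along this sequence the particles mutate independently, and a finished particle keeps its value. Suppose that no particle is killed and that each finishes with its value in $E_c$. Then in every exchange each of the two particles contributes a factor of at least $c$ to the acceptance ratio. Consequently
\[
\Kt^{Nn}(x,\cdot)\geq c_1^{Nn}\nu,\qquad c_1=\min\Big\{\tau a^N,\ (1-\tau)c^2\min_{\{i,l\}\in\Gamma}\varepsilon_{il}\Big\},
\]
where $\nu$ is the product of the particles' measures $\nu_u$, arranged by final level. By (\ref{route}), $\nu$ has mass at least $\delta_0^N$ and $\nu\leq c^{-N}\pi^*$. So $\pi^*(A^c)\leq(c\delta_0)^N/2$ implies $\Kt^{Nn}(x,A)\geq c_1^{Nn}\delta_0^N/2$. None of these constants depends on $x$, which proves (ii).

\medskip\noindent\emph{Part (c).}
For a tree, combine (a) and (b). For a ladder, let $\Gamma$ be the path $1,2,\dots,N$. The probability of accepting a move from $i$ to $l$ is within constant factors of $\min\{1,L(y)^{\zeta_l-\zeta_i}\}$. The exponents are monotone, so this quantity is the product of the corresponding quantities for the adjacent steps from $i$ to $l$. As $S_\Gamma$ is lazy, $S_\Gamma^N\geq c_2S_G$ for some $c_2>0$. A minorization for a power of $S_G$ therefore gives one for a power of $S_\Gamma$. Now apply (a) and (b).\qed

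\subsection*{Proof of Corollary \ref{cold}}

By the preceding proof, $\Kt$ is uniformly ergodic if and only if $S_\Gamma$ is, where $\Gamma$ is the path.

Assume (\ref{escape}). On $\{L\leq M\}$, moves from $i$ to $i+1$ have probability bounded below. On $\{L>M\}$, so do moves from $i$ to $i-1$. A particle in $\{L\leq M\}$ can thus travel to level $N$. Any other particle can travel to level 1, enter $\{L\leq M\}$ by $n$ mutations, and then travel to level $N$. Padding with holding steps, $S_\Gamma$ is at level $N$ at time $2N+n$ with probability bounded below. The minorization for a power of $K_N$ now gives one for a power of $S_\Gamma$.

Conversely, let $S_\Gamma$ be uniformly ergodic. Choose $n$ such that, from every $(y,1)$, it leaves level 1 within $n$ steps with probability at least $1/4$. The probability that it does so from a value with $L>M$ is at most $n(Z_1/Z_2)M^{\zeta_2-1}$, which is below $1/8$ for large $M$. Until it leaves, its value changes only through $K_1$. Hence $\sum_{k=0}^{n-1}K_1^k(y,\{L\leq M\})\geq1/8$ for all $y$. If $K_1\geq aI$, then $K_1^n\geq a^nK_1^k$ for $k\leq n$, and (\ref{escape}) follows.\qed

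\subsection*{Proof of Proposition \ref{cycle}}

Label the levels of a cycle $1,\dots,k$, where $k\geq3$, and let $j^+$ be the successor of $j$ on it. Let $E=\{1,2,\dots\}\times\mathbb{T}_k$. Let $\pi_l$ give $(n,j)$ weight proportional to $2^{-n}$ if $l\in\{j,j^+\}$, and to $4^{-n}$ otherwise. Put $F_l=\{(n,j)\in E:j=l\}$, which is empty for $l>k$. On $F_l$ the kernel $K_l$ holds. Off $F_l$ it holds with probability $1/2$ and otherwise draws from $\pi_l(\cdot\,|\,F_l^c)$.

Under $S_G$, a value $(n,j)$ at level $j$ moves to level $j^+$ with probability bounded below. At any level other than $j$ it can be redrawn. So from every state, with probability bounded below, the value has the form $(1,j)$ after two steps. From each of these finitely many states the chain can travel to a level outside $\{j,2\}$, draw $(1,2)$, and travel to level 1. By laziness, some power of $S_G$ is minorized by a multiple of the point mass at $((1,2),1)$.

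Now start the population with $(n,j)$ at level $j$ for each $j\leq k$, and with fixed values elsewhere. Mutations do not change the first $k$ values. Since $k\geq3$, no two levels are successors of each other, so an exchange among the first $k$ levels is accepted with probability at most $2^{-n}$. An exchange between $j\leq k$ and a level $l>k$ holding $y$ is accepted with probability at most a constant times $2^{-n}\pi_j(y)/\pi_l(y)$. Until an exchange of one of these kinds is accepted, the other levels evolve in a way that does not depend on $n$. So for fixed $t$, level 1 still holds $(n,1)$ at time $t$ with probability tending to one as $n\to\infty$. Since $\pi_1(n,1)\to0$, we have $d(t)=1$ for every $t$.\qed

\bigskip
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}\setlength{\itemsep}{0pt}}
\item {\sc Boucheron}, S., {\sc Lugosi}, G. \& {\sc Massart}, P. (2013). \emph{Concentration Inequalities}. Oxford: Oxford University Press.
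\item {\sc Caputo}, P., {\sc Menz}, G. \& {\sc Tetali}, P. (2015). Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.} {\bf 24}, 691--716.
\item {\sc Del Moral}, P., {\sc Ledoux}, M. \& {\sc Miclo}, L. (2003). On contraction properties of Markov kernels. \emph{Probab. Theory Relat. Fields} {\bf 126}, 395--420.
\item {\sc Forr\'e}, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.
\item {\sc Geyer}, C. J. (1991). Markov chain Monte Carlo maximum likelihood. In \emph{Computing Science and Statistics: Proc. 23rd Symp. Interface}, 156--63.
\item {\sc Geyer}, C. J. \& {\sc Thompson}, E. A. (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. \emph{J. Am. Statist. Assoc.} {\bf 90}, 909--20.
\item {\sc Green}, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika} {\bf 82}, 711--32.
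\item {\sc Hukushima}, K. \& {\sc Nemoto}, K. (1996). Exchange Monte Carlo method and application to spin glass simulations. \emph{J. Phys. Soc. Japan} {\bf 65}, 1604--8.
\item {\sc Jasra}, A., {\sc Stephens}, D. A. \& {\sc Holmes}, C. C. (2007). Population-based reversible jump Markov chain Monte Carlo. \emph{Biometrika} {\bf 94}, 787--807. arXiv:0711.0186.
\item {\sc Kaas}, R. \& {\sc Buhrman}, J. M. (1980). Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} {\bf 34}, 13--18.
\item {\sc Lee}, H. \& {\sc Shen}, Z. (2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.
\item {\sc Liang}, F. \& {\sc Wong}, W. H. (2001). Real-parameter evolutionary Monte Carlo with applications to Bayesian mixture models. \emph{J. Am. Statist. Assoc.} {\bf 96}, 653--66.
\item {\sc Madras}, N. \& {\sc Zheng}, Z. (2003). On the swapping algorithm. \emph{Random Struct. Algorithms} {\bf 22}, 66--97.
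\item {\sc Mengersen}, K. L. \& {\sc Tweedie}, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} {\bf 24}, 101--21.
\item {\sc Meyn}, S. P. \& {\sc Tweedie}, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. London: Springer.
\item {\sc Miasojedow}, B., {\sc Moulines}, E. \& {\sc Vihola}, M. (2013). An adaptive parallel tempering algorithm. \emph{J. Comput. Graph. Statist.} {\bf 22}, 649--64.
\item {\sc Rudzis}, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
\item {\sc Surjanovic}, N., {\sc Syed}, S., {\sc Bouchard-C\^ot\'e}, A. \& {\sc Campbell}, T. (2024). Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.
\item {\sc Syed}, S., {\sc Bouchard-C\^ot\'e}, A., {\sc Deligiannidis}, G. \& {\sc Doucet}, A. (2022). Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. \emph{J. R. Statist. Soc. B} {\bf 84}, 321--50.
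\item {\sc Woodard}, D. B., {\sc Schmidler}, S. C. \& {\sc Huber}, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Prob.} {\bf 19}, 617--40.
\item {\sc Yosida}, K. \& {\sc Kakutani}, S. (1941). Operator-theoretical treatment of Markoff's process and mean ergodic theorem. \emph{Ann. Math.} {\bf 42}, 188--228.
\item {\sc Yu}, J., {\sc Syed}, S., {\sc Hern\'andez-Lobato}, J. M. \& {\sc He}, J. (2026). ENCORE: Exact non-equilibrium control with replica exchange for diffusion generation. arXiv:2610.02538.
\item {\sc Zheng}, Z. (2003). On swapping and simulated tempering algorithms. \emph{Stoch. Proc. Appl.} {\bf 104}, 131--53.
\end{list}

\end{document}
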